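# LIMITS OF COMPUTABLE BOUNDS FOR THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amaldi and Hauser bounded the iterates of the relaxation method, run with bounded step lengths on a finite system of linear inequalities, in terms of a condition number $\kappa$. We show that if the step length may vary in an interval of positive length, then the optimal bound is not a computable function of the rational system and starting point. In fact, every computable upper bound is too large by a factor of order $\kappa$ on some infeasible instances with arbitrarily large $\kappa$. These instances have a fixed dimension, a fixed number of inequalities and normals of comparable length, and on such instances the Amaldi–Hauser bound errs by at most this order. The result holds for homogeneous systems with a prescribed starting point and for inhomogeneous systems started at the origin.

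**AMS subject classifications.** Primary 15A39, 03D35. Secondary 90C05, 68Q17, 93B03.

**Key words.** Relaxation method, perceptron boundedness, condition number, undecidability, counter machine.

## 1. Introduction

The relaxation method [1, 13] attacks a finite system $A^{\mathrm T}x>b$ by repeatedly moving along the normal of a violated inequality. Regard $A$ as a finite set of nonzero vectors in $\mathbb R^n$. A *run with steps in $I$* is a finite or infinite sequence satisfying

$$x_{i+1}=x_i+\eta_i a_i,\qquad a_i\in A,\qquad a_i\cdot x_i\le b_{a_i},\qquad \eta_i\in I. \tag{1.1}$$

The run is *strict* if $a_i\cdot x_i<b_{a_i}$ for all $i$. We normalise the largest step length to $1$. The optimal bound on the iterates is the *radius*

$$R_I(A,b,x_0):=\sup\{\|x\| : x \text{ occurs in a run from } x_0 \text{ with steps in } I\}.$$

For homogeneous systems, where $b=0$, we write $R_I(A,x_0)$.

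Block and Levin [4], completing an argument of Minsky and Papert [12], proved that $R_{\{1\}}(A,x_0)$ is finite even if the system is infeasible. They raised the problem of expressing a bound through the data. Amaldi and Hauser [2] solved it, and did so for all step lengths in $[0,1]$. Let $\kappa(A)^{-1}$ be the least volume of a parallelepiped spanned by a nonempty linearly independent subset of $A$. Applied to the set $\hat A$ of normalised vectors, Theorem 6.1 of [2] gives

$$R_{[0,1]}(A,x_0)\le M(A,x_0):=2\max\Big(\|x_0\|,\ \max_{a\in A}\|a\|\,\big(2^{3n/2}\kappa(\hat A)+1\big)\Big). \tag{1.2}$$

Their Theorem 7.1 is an analogue for inhomogeneous systems.

How far can $M$ be from the truth? If the system is infeasible, then some point $x_0+a$ is reached in one step, so the radius is at least $\max(\|x_0\|,\|a\|/2)$. Hence, for $0\le L\le 1$,

$$1\le \frac{M(A,x_0)}{R_{[L,1]}(A,x_0)}\le 4\,\frac{\max_{a\in A}\|a\|}{\min_{a\in A}\|a\|}\,\big(2^{3n/2}\kappa(\hat A)+1\big). \tag{1.3}$$

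In fixed dimension, and for normals whose lengths lie between fixed positive constants, $M$ thus determines the radius up to a factor $O(\kappa(A))$. One might expect a finer condition number, or an exhaustive search for invariant sets, to do much better.

We show that for $L<1$ no algorithm improves this order, whatever its running time. Theorem 6.1 gives infeasible systems of one fixed size whose radius is either at most a constant or of order $\kappa(A)$. Which case occurs is an undecidable property of the starting point. Every computable upper bound must therefore be of order $\kappa(A)$ on some instances of bounded radius (Corollary 6.2). In Section 7 we move the starting point to the origin by introducing a right-hand side. Section 8 shows that the radius is computable for $L=1$, and also for homogeneous systems with $A=-A$ and steps in $[0,1]$. In particular, computability is lost exactly when the step length is given some freedom.

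Our examples rely on exact data, and their dimension is large. We do not settle the case in which both $b$ and $x_0$ are zero.

The closest lower bound we know is due to Czerwiński et al. [6], who study symmetric sets of unit vectors. Let $\delta$ be the least nonzero distance from one of the vectors to the span of some of the others. They bound the radius from the origin by $(2/\delta)^{n-1}$, and they use pairs of nearly opposite vectors to reach order $\sqrt n/\delta$. Such examples show that the radius can be large, but they do not prevent it from being estimated accurately on each instance. The authors of [6] remark that the smallest invariant sets seem hard to characterise even approximately. Harks [8] computes invariant polytopes and certified bounds for greedy selection rules.

Simulations of machines are known for general piecewise affine maps [10], for hybrid automata [9], and for online gradient descent on a prescribed sequence of examples [5]. Reachability is also undecidable for linear systems with suitable nonconvex control sets [7]. The difficulty in (1.1) is that no control structure is given. Each direction of motion is tied to its own inequality, and the order and the lengths of the steps are arbitrary. We borrow three ingredients: the nearly opposite pair, the standard device of storing a counter $c$ as $2^{-c}$ (compare [9]), and the description of a union of polytopes by convex combinations with binary indicators, familiar from disjunctive programming [3].

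As to notation, $x(s)$ is the coordinate of $x$ with index $s$, $e_s$ is the corresponding unit vector, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean. The *length* of a step is its coefficient $\eta_i$.

## 2. The Mechanism Behind the Example

This section is informal. A large radius is easy to produce with the two vectors $(\pm1,1/N)$ in the plane. At $(0,1)$ both inequalities hold and nothing moves. Once the first coordinate is displaced to $1/2$, the vectors can be used alternately until the second coordinate reaches $N/2$. We will arrange that this displacement is possible if and only if a counter machine halts.

To obtain a control structure, consider the vector $(1-\omega)(e_{s'}-\omega e_s)$, where $0<\omega<1$. It can be used when $x(s')\le\omega x(s)$, and it raises $x(s')$ to at most $\omega x(s)+1-\omega$. So $x(s')$ can reach $1$ only if $x(s)\ge1$. A coordinate of value at least $1$ acts as a token, which can be passed on or lost but cannot be created.

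If $x(s)$ barely exceeds $1$, then passing the token requires an almost full step, and it requires $x(s')$ to be almost exactly $\omega$. Thus the token tests an equation whenever it moves. Two such vectors with different values of $\omega$ test a disjunction of two equations.

We let the token circulate through two blocks of coordinates. Further vectors with nonpositive entries allow the run to guess a transition of the machine. They lower the coordinate holding the token unless it waits at a designated place. The token then travels through one block and checks the guess against the previous configuration, while the other block stores the next configuration. A run may deviate from this scheme, but any significant deviation loses the token for good.

## 3. A System of Inequalities for a Counter Machine

A two-counter machine has states $0,1,\dots,Q$, where $0$ is the halting state, and counters $c_1,c_2\in\mathbb N_0$. For each nonzero state and each of the four patterns of zero and positive counters it has exactly one *rule*. The rule names the next state and changes each counter by $-1$, $0$ or $1$, never decrementing a zero counter. By Minsky's theorem [11, Chapter 14] we can fix a machine for which

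$$\mathcal H:=\{u\in\mathbb N_0:\text{the machine halts from state } 1 \text{ with counters } (u,0)\}$$

is recursively enumerable but not recursive.

The *code* of a configuration $(q,c_1,c_2)$ is $(q,2^{-c_1},2^{-c_2})$. Number the rules $r=1,\dots,k$. Rule $r$ leads from a state $q_r$ to a state $q_r'$ and multiplies $2^{-c_\nu}$ by a factor $\lambda_{r\nu}\in\{\frac12,1,2\}$, for $\nu=1,2$. Put

$$J_{r\nu}:=\begin{cases}[\frac34,\frac54]&\text{if rule } r \text{ requires } c_\nu=0,\\[2pt] [-\frac18,\frac58]&\text{if rule } r \text{ requires } c_\nu>0,\end{cases}\qquad Z_r:=J_{r1}\times J_{r2}\times[-1,1].$$

Fix $L\in[0,1)$ and a rational $\alpha$ with $0<\alpha\le(1-L)/144$. Set $K:=k+6$ and

$$\omega_0:=0.55,\qquad \omega_1:=0.45,\qquad \ell:=1-\omega_0\omega_1=0.7525,$$

$$\mu:=\frac{\ell-\omega_0}{2}=0.10125,\qquad \gamma:=\frac{10^{-3}}{Q+3}.$$

Our space has dimension $n:=2K+3$. For $\sigma\in\{0,1\}$, *block* $\sigma$ consists of the coordinates $(\sigma,1),\dots,(\sigma,K)$, the last of which is its *hub*. The other three coordinates are called $h$, $f$ and $g$. The block coordinates and $h$ are the *registers*.

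**Transfer vectors.** Arrange the block coordinates in a directed ring

$$(0,1)\to\dots\to(0,K)\to(1,1)\to\dots\to(1,K)\to(0,1),$$

and add the two arcs $(\sigma,K-1)\to h$. For every arc $s\to s'$ we take the vector

$$T(s,s',\omega):=(1-\omega)(e_{s'}-\omega e_s)$$

with $\omega=\omega_0$. For the arcs entering $(\sigma,5+r)$, $1\le r\le k$, we also take it with $\omega=\omega_1$. A step of length $\eta$ along this vector is allowed when $x(s')\le\omega x(s)$. It raises $x(s')$ by $(1-\omega)\eta$ and, for either value of $\omega$, lowers $x(s)$ by $(1-\ell)\eta$.

**Rule vectors.** For $d\in\mathbb R^3$ define the following elements of $\mathbb R^K$:

$$v:=(3^{-j})_{j=1}^K,\qquad D(d):=\gamma(d_1e_3+d_2e_4+d_3e_5),\qquad G(d):=\mu(\mathbf 1-e_K)-D(d).$$

For $z\in Z_r$, let $W_{\sigma,r}(z)\in\mathbb R^n$ have the components

$$\begin{aligned}
\text{block }\sigma:&\quad \mu(\mathbf 1+e_K)+\tfrac1{10}e_{5+r}+D(q_r,z_1,z_2)+\gamma z_3v,\\
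\text{block }1-\sigma:&\quad G(q_r',\lambda_{r1}z_1,\lambda_{r2}z_2),\\
h:&\quad 2\mu-27^{-K}\gamma z_3\ \text{ if } q_r'=0,\quad\text{and } 0 \text{ otherwise},
\end{aligned} \tag{3.1}$$

and zeros at $f$ and $g$. This is an affine function of $z$. The *rule vectors of type $\sigma$* are the vectors $-\alpha W_{\sigma,r}(z)$, where $1\le r\le k$ and $z$ is a vertex of $Z_r$.

The terms containing $\gamma$ contribute at most $10^{-3}$ to any entry. Consequently:

- all entries of $W_{\sigma,r}(z)$ lie in $[0,2\mu+10^{-3}]$;
- those in block $1-\sigma$ are at most $\mu+10^{-3}$;
- the entry at the hub $(1-\sigma,K)$ is zero, and all other block entries are at least $\mu-10^{-3}>\frac1{10}$.

Let $A^\circ$ be the set of all transfer and rule vectors. For an integer $N\ge1$ put

$$A_N:=A^\circ\cup\{a_*,a_+,a_-\},\qquad a_*:=e_g-e_h+\tfrac12e_f,\qquad a_\pm:=\pm e_f+\tfrac1Ne_g. \tag{3.2}$$

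**Starting points.** For a code $d$ and $\varepsilon>0$, let $S_\sigma(d,\varepsilon)$ be the point with

$$\begin{aligned}
\text{block }\sigma:&\quad \ell\mathbf 1-G(d)+9^K\varepsilon v,\\
\text{block }1-\sigma:&\quad \ell\mathbf 1+(1-\ell)e_K+3^K\varepsilon v,
\end{aligned}$$

and with $x(h)=\ell$, $x(f)=0$, $x(g)=1$. We set

$$p_u:=S_0\big((1,2^{-u},1),\,2^{-u}\varepsilon_*\big)\qquad(u\in\mathbb N_0). \tag{3.3}$$

Here $\varepsilon_*\le 9^{-K}\gamma/2$ is a positive rational that depends only on the machine and on $\alpha$. Section 5 imposes finitely many further smallness conditions on it. At $p_u$ the hub $(1,K)$ has the value $1+2^{-u}\varepsilon_*$, and every other register lies in $(0,1)$.

## 4. Runs That Follow the Machine

**Lemma 4.1.** *Let $d$ be the code of a non-halting configuration, let $d'$ be the code of its successor, and let $0<\varepsilon\le\varepsilon_*$. There is a finite strict run on $A^\circ$ from $S_\sigma(d,\varepsilon)$, with steps in $(L,1]$ and at least one step of length $1$, which ends*

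*i) at $S_{1-\sigma}(d',3^{-K}\varepsilon)$ if the successor is not halting,*

*ii) at a point with $x(h)>1$ if the successor is halting.*

*Proof.* Let $r$ be the applicable rule and put $z:=(d_2,d_3,(9^K-1)\varepsilon/\gamma)$. Each of $z_1,z_2$ is a convex combination of the endpoints of its interval with both weights at least $\frac16$. As $0<z_3\le\frac12$, the corresponding weights for $z_3$ are at least $\frac14$. Hence $z$ is a convex combination of the eight vertices of $Z_r$ with weights at least $\frac1{144}$.

For a vertex of weight $\theta$, use its rule vector of type $\sigma$ for a total length $\theta/\alpha\ge1/(1-L)$, divided into $\lceil\theta/\alpha\rceil$ equal steps. Their length is at most $1$ and exceeds $1/(2-L)\ge L$. Together these steps subtract $W_{\sigma,r}(z)$, and they lead to

$$\begin{aligned}
\text{block }\sigma:&\quad \omega_0\mathbf 1-\tfrac1{10}e_{5+r}+\varepsilon v,\\
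\text{block }1-\sigma:&\quad \ell\mathbf 1+(1-\ell)e_K-G(d')+3^K\varepsilon v.
\end{aligned}$$

In case i) we still have $x(h)=\ell$. In case ii) we have $x(h)=\omega_0+(1-9^{-K})3^{-K}\varepsilon$. The registers do not increase during these steps and are positive at the end, so they are positive throughout. Rule vectors are nonpositive, and therefore each of these steps uses a strictly violated inequality.

Next, suppose that $x(s)=1+\beta$ and $x(s')=\omega+\beta'$, where $0<\beta'\le\beta/3$. Then $x(s')<\omega x(s)$, since $\omega>\frac13$. A unit step along $T(s,s',\omega)$ changes the two values to $\ell+\beta$ and $1+\beta'$.

Begin at the hub $(1-\sigma,K)$, whose value is $1+\varepsilon$, and apply this observation to enter $(\sigma,1),\dots,(\sigma,K-1)$ in turn. Use $\omega_1$ to enter $(\sigma,5+r)$ and $\omega_0$ elsewhere. In case ii), one more such step enters $h$ and gives $x(h)>1$. In case i), we enter $(\sigma,K)$ instead. Block $\sigma$ then equals $\ell\mathbf 1+(1-\ell)e_K+\varepsilon v$ and the other block equals $\ell\mathbf 1-G(d')+3^K\varepsilon v$. This is the point $S_{1-\sigma}(d',3^{-K}\varepsilon)$. ∎

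## 5. The Token and Its Properties

We now consider arbitrary runs on $A^\circ$ from $p_u$ with steps in $[0,1]$, omitting steps of length zero. A register *holds the token* if its value is at least $1$. That value minus $1$ is the *excess*.

**Lemma 5.1.** *At any time at most one register holds the token. Suppose that $s'$ holds it after a step from $x$ to $x'$. Then one of the following occurs.*

*i) The register $s'$ already held the token, and the excess has not increased.*

*ii) The step was along some $T(s,s',\omega)$, the register $s$ held the token with some excess $E$, and*

$$\omega\le x(s')\le\omega+E,\qquad \ell\le x'(s)\le\ell+2E,\qquad x'(s')\le1+\omega E. \tag{5.1}$$

*Proof.* We argue by induction along the run. If $x'(s')\le x(s')$, then i) holds. Otherwise the step is along some $T(s,s',\omega)$, because no other vector in $A^\circ$ raises $s'$. Let $\eta$ be its length and put $E:=x(s)-1$. From $x(s')\le\omega(1+E)$ we get

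$$1\le x'(s')=x(s')+(1-\omega)\eta\le1+\omega E-(1-\omega)(1-\eta).$$

It follows that $E\ge0$, $x(s')\ge\omega$ and $1-\eta\le2E$. Since $x'(s)=\ell+E+(1-\ell)(1-\eta)$, we obtain (5.1). By induction $E\le\varepsilon_*$, so $x'(s)<1$ and the token remains unique. ∎

A step of kind ii) is called a *handover*.

**Proposition 5.2.** *If $\varepsilon_*$ is small enough, then for every $u\notin\mathcal H$, every run on $A^\circ$ from $p_u$ with steps in $[0,1]$ satisfies $x(h)<1$ throughout.*

The proof occupies the rest of this section. Suppose that $u\notin\mathcal H$ and that some run reaches $x(h)\ge1$. Stop it when this first happens. By Lemma 5.1 the token exists at all times and moves along arcs.

Divide the run into *phases* $t=0,1,\dots$, where phase $t$ ends with handover number $(t+1)K$. When discussing phase $t$ we write $\sigma=t\bmod2$. In this phase the token starts at $(1-\sigma,K)$ and enters $(\sigma,1),\dots,(\sigma,K-1)$. It then enters $h$ if the phase is the last one, and $(\sigma,K)$ otherwise. Since $\omega_0^K\le\frac14$, the excess during phase $t$ is at most

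$$\delta_t:=4^{-t}2^{-u}\varepsilon_*.$$

All constants implied by $O(\cdot)$ below depend only on the machine and on $\alpha$. They are independent of $t$, $u$, $\varepsilon_*$ and the run.

The steps of phase $t$ other than handovers fall into three classes.

- A *guess* is a step along a rule vector of type $\sigma$, made before the first handover of the phase.
- A *leak* is any other step along a rule vector, or a step along a transfer vector whose source holds the token.
- A *stray step* is a step along a transfer vector whose source does not hold the token.

A leak of length $\eta$ lowers the excess by at least $\alpha\eta/10$. The excess is nonnegative and never increases. Hence the leaks of phase $t$ have total length $O(\delta_t)$, and their total effect on any register is $O(\delta_t)$.

Let $\theta_{t,r}$ be $\alpha$ times the total length of the guesses for rule $r$ in phase $t$. Let $z^{t,r}\in Z_r$ be the mean of the vertices used, weighted by length; it is arbitrary if $\theta_{t,r}=0$. The guesses of the phase subtract $\sum_r\theta_{t,r}W_{\sigma,r}(z^{t,r})$. Put

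$$\Theta_t:=\sum_r\theta_{t,r},\qquad \tau_t:=\sum_r\theta_{t,r}z_3^{t,r},$$

$$d_t^{\rm in}:=\sum_r\theta_{t,r}\,(q_r,z_1^{t,r},z_2^{t,r}),\qquad d_t^{\rm out}:=\sum_r\theta_{t,r}\,(q_r',\lambda_{r1}z_1^{t,r},\lambda_{r2}z_2^{t,r}).$$

By (3.1), the amounts subtracted from blocks $\sigma$ and $1-\sigma$ are, respectively,

$$\begin{aligned}
F^t&=\mu\Theta_t(\mathbf 1+e_K)+\tfrac1{10}\sum_r\theta_{t,r}e_{5+r}+D(d_t^{\rm in})+\gamma\tau_tv,\\
G^t&=\mu\Theta_t(\mathbf 1-e_K)-D(d_t^{\rm out}).
\end{aligned} \tag{5.2}$$

We extend the second formula to $t=-1$ by setting $\Theta_{-1}:=1$ and $d_{-1}^{\rm out}:=(1,2^{-u},1)$.

**Lemma 5.3.** *If no stray step precedes phase $t$, then at the start of that phase*

$$\text{block }\sigma=\ell\mathbf 1-G^{t-1}+O(\delta_t),\qquad \text{block }1-\sigma=\ell\mathbf 1+(1-\ell)e_K+O(\delta_t).$$

*Proof.* For $t=0$ this follows from (3.3). Let $t\ge1$. The hub of block $1-\sigma$ holds the token. Every other register of that block was left by the token in phase $t-1$, with value $\ell+O(\delta_{t-1})$ by (5.1), and has since been changed only by leaks. As $\delta_{t-1}=4\delta_t$, this proves the second formula for every $t$, with a uniform constant.

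For the first formula, apply the second at the start of phase $t-1$. During that phase block $\sigma$ lost $G^{t-1}$ through guesses, and its hub lost $1-\ell+O(\delta_{t-1})$ in a handover. Its only other changes were leaks. ∎

**Lemma 5.4.** *Suppose that phases $0,\dots,t_0$ contain no stray step. Then $\Theta_t=1+O(\delta_t)$ for $t\le t_0$. Moreover, $x(h)=\ell+O(\varepsilon_*)$ throughout these phases, except after a handover into $h$.*

*Proof.* Let $t\le t_0$, and suppose that the token enters $(\sigma,j)$ in phase $t$ using the parameter $\omega$. Lemma 5.3 and (5.1) give

$$G_j^{t-1}+F_j^t=\ell-\omega+O(\delta_t). \tag{5.3}$$

Recall that $\ell-\omega_0=2\mu$ and $\ell-\omega_1=2\mu+\frac1{10}$. For $j=1,2$, equation (5.3) reads

$$\mu(\Theta_{t-1}+\Theta_t-2)+3^{-j}\gamma\tau_t=O(\delta_t).$$

Therefore

$$\tau_t=O(\delta_t),\qquad \Theta_{t-1}+\Theta_t=2+O(\delta_t). \tag{5.4}$$

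Substituting this into (5.3) for $j=3,4,5$ and for $j=5+r$, we find

$$d_t^{\rm in}=d_{t-1}^{\rm out}+O(\delta_t),\qquad \operatorname{dist}(\theta_{t,r},\{0,1\})=O(\delta_t)\quad(1\le r\le k). \tag{5.5}$$

If phase $t$ is not the last of the run, then (5.3) also holds for $j=K$ and gives $\Theta_t=1+O(\delta_t)$. For the last phase, the same estimate follows from (5.4) and the estimate for $\Theta_{t-1}$.

For small $\varepsilon_*$ there is thus exactly one rule $r_t$ with $\theta_{t,r_t}=1+O(\delta_t)$, and all other $\theta_{t,r}$ are $O(\delta_t)$. Write $z^t:=z^{t,r_t}$. Let $(q^t,\xi_1^t,\xi_2^t)$ be the code of the machine's configuration after $t$ transitions on input $u$. It exists for all $t$ because $u\notin\mathcal H$.

States are integers. For small $\varepsilon_*$ and some constant $C_1$, the first part of (5.5) therefore yields

$$\begin{aligned}
q_{r_0}&=q^0,& |z_\nu^0-\xi_\nu^0|&\le C_1\delta_0,\\
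q_{r_t}&=q'_{r_{t-1}},& |z_\nu^t-\lambda_{r_{t-1}\nu}\,z_\nu^{t-1}|&\le C_1\delta_t\qquad(1\le t\le t_0).
\end{aligned} \tag{5.6}$$

Assume also that $C_1\varepsilon_*\le\frac18$. We claim that $r_t$ is the rule which the machine applies after $t$ transitions, and that

$$\left|\frac{z_\nu^t}{\xi_\nu^t}-1\right|\le C_1\varepsilon_*\sum_{i=0}^t2^{-i}\le\frac14\qquad(\nu=1,2). \tag{5.7}$$

Note that $\xi_\nu^t\ge2^{-u-t}$, so $\delta_t/\xi_\nu^t\le2^{-t}\varepsilon_*$. For $t=0$, inequality (5.7) follows from (5.6). If the claim holds for $t-1$, then $q_{r_t}=q^t$ and $\xi_\nu^t=\lambda_{r_{t-1}\nu}\xi_\nu^{t-1}$. Dividing the last inequality of (5.6) by $\xi_\nu^t$ gives

$$\left|\frac{z_\nu^t}{\xi_\nu^t}-\frac{z_\nu^{t-1}}{\xi_\nu^{t-1}}\right|\le C_1\varepsilon_*2^{-t},$$

which proves (5.7) for $t$.

It remains to identify $r_t$, for $t=0$ as well as in the inductive step. If counter $\nu$ is zero, then $\xi_\nu^t=1$ and (5.7) gives $z_\nu^t\ge\frac34$. If it is positive, then $\xi_\nu^t\le\frac12$ and $z_\nu^t\le\frac58$. Since $z_\nu^t\in J_{r_t\nu}$, rule $r_t$ requires the correct pattern of zero counters. It also has the correct state, so the claim follows.

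In particular, no $r_t$ leads to the halting state. By (3.1), the guesses of phase $t$ change $x(h)$ by $O(\delta_t)$, and so do the leaks. Summing over $t$ completes the proof. ∎

**Lemma 5.5.** *The run contains no stray step.*

*Proof.* Suppose that the first stray step is taken from a point $x$ in phase $t$. Lemma 5.3 describes the blocks at the start of this phase. By Lemma 5.4, or by definition if $t=0$, we have $\Theta_{t-1}=1+O(\varepsilon_*)$, and $h$ starts the phase with value $\ell+O(\varepsilon_*)$.

We first bound $\Theta_t$. The register $(\sigma,1)$ starts the phase with value $\omega_0+\mu+O(\varepsilon_*)$. Its only incoming arc leaves the hub that holds the token. Before the first handover it can therefore be raised only by leaks, even if stray steps occur. The guesses lower it by at least $(\mu-10^{-3})\Theta_t$, and by (5.1) its value just before the first handover is at least $\omega_0$. Hence, for small $\varepsilon_*$,

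$$\Theta_t\le\frac{\mu}{\mu-10^{-3}}+O(\varepsilon_*)\le1.02.$$

Up to the point $x$ there are only guesses, leaks and handovers. A register that has passed on the token in this phase has value $\ell+O(\varepsilon_*)$ at $x$. A register that has not held the token in this phase has value at most $\ell+O(\varepsilon_*)$. By the bounds listed after (3.1), its value is at least

$$\ell-(\mu+10^{-3})-1.02\,(2\mu+10^{-3})-O(\varepsilon_*)=0.44268-O(\varepsilon_*).$$

For small $\varepsilon_*$, all registers at $x$ are thus at least $0.44$, and those without the token are at most $0.76$. But a stray step from $s$ to $s'$ requires $x(s')\le\omega_0x(s)\le0.418$, a contradiction. ∎

*Proof of Proposition 5.2.* By Lemmas 5.4 and 5.5, we have $x(h)=\ell+O(\varepsilon_*)$ just before the final handover. By (5.1), this value is at most $\omega_0+\varepsilon_*$. As $\ell>\omega_0$, this is impossible for small $\varepsilon_*$. ∎

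## 6. The Lower Bound for Homogeneous Systems

We can now assemble the main result.

**Theorem 6.1.** *There are integers $n$ and $m$ such that for every $L\in[0,1)$ the following holds with some constant $C$. There are computable sequences of $m$-element sets $A_N\subset\mathbb Q^n$, $N\ge1$, and of points $p_u\in\mathbb Q^n$, $u\ge0$, such that all these vectors have norms in $[1/C,C]$ and, for all $N$ and $u$:*

*i) the system $A_N^{\mathrm T}x>0$ is infeasible, and $N/2\le\kappa(A_N)\le CN$;*

*ii) if $u\notin\mathcal H$, then $R_{[0,1]}(A_N,p_u)\le C$;*

*iii) if $u\in\mathcal H$, then some strict run on $A_N$ from $p_u$ with steps in $(L,1)$ reaches a point of norm greater than $N/3$.*

*Proof.* Take $A_N$ and $p_u$ from (3.2) and (3.3). Their sizes depend only on the machine, and the bounds on their norms are clear.

i) Choose $u\notin\mathcal H$. Iterating Lemma 4.1 gives a run with infinitely many unit steps that returns to a bounded set infinitely often. If some $w$ satisfied $w\cdot a>0$ for all $a\in A_N$, then $w\cdot x_i$ would tend to infinity along this run. So the system is infeasible.

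The pair $a_\pm$ spans a parallelogram of area $2/N$, whence $\kappa(A_N)\ge N/2$. Let $P$ be a common denominator of the entries of $A^\circ\cup\{a_*\}$. The matrix $PA_N$ becomes integral when its row $g$ is multiplied by $N$. Every nonzero minor of $A_N$ therefore has absolute value at least $P^{-n}N^{-1}$. By the Cauchy–Binet formula, the volume spanned by independent columns is at least the absolute value of any of their maximal minors. Thus $\kappa(A_N)\le P^nN$.

ii) As long as a run has used only vectors of $A^\circ$, it has $x(f)=0$ and $x(g)=1$. Then $a_\pm\cdot x=1/N>0$, and $a_*\cdot x=1-x(h)>0$ by Proposition 5.2. Hence $a_*$ and $a_\pm$ are never used. By (1.2) the radius is at most $M(A^\circ,p_u)$, which is bounded independently of $N$ and $u$.

iii) Iterating Lemma 4.1, we reach a point with $x(h)>1$, $x(f)=0$ and $x(g)=1$. There $a_*\cdot x<0$, and a unit step along $a_*$ gives $x(f)=\frac12$ and $x(g)=2$. Now take unit steps along $a_-$ and $a_+$ alternately, as long as $x(g)<N/2$. Before each of them the relevant inner product is $-\frac12+x(g)/N<0$, and each raises $x(g)$ by $1/N$.

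We obtain a finite strict run with steps in $(L,1]$ that ends with $x(g)\ge N/2$. Multiply all its step lengths by a common factor slightly less than $1$. By continuity the run remains strict, its steps lie in $(L,1)$, and its last point has norm greater than $N/3$. ∎

Part ii) allows the most runs and part iii) the fewest. The theorem therefore applies whether the step interval is open or closed, and whether or not equality counts as a violation. Taking $N>3C$, we see that for one fixed system the radius is not a computable function of the starting point. The proof also shows that it is undecidable whether a given inequality of that system, namely $a_*\cdot x>0$, can ever become violated.

Call a function $B$ of rational data, with values in $\mathbb R\cup\{\infty\}$, *upper semicomputable* if one can enumerate the pairs consisting of data and a rational $\beta$ for which $B<\beta$. Every computable function has this property, as does the infimum of any computable sequence of bounds.

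**Corollary 6.2.** *Let $L\in[0,1)$. Let $B(A,x_0)$ be an upper semicomputable bound on the norms of all strict runs with steps in $(L,1)$ on infeasible rational homogeneous systems. Then for every $N$ there are infinitely many $u$ with*

$$R_{[0,1]}(A_N,p_u)\le C\qquad\text{and}\qquad B(A_N,p_u)\ge N/3.$$

*On these instances, for some $c>0$ depending only on $L$,*

$$B(A_N,p_u)\ge c\,\kappa(A_N)\,R_{[0,1]}(A_N,p_u)\qquad\text{and}\qquad B(A_N,p_u)\ge c\,M(A_N,p_u).$$

*Proof.* The set $\mathcal E:=\{u:B(A_N,p_u)<N/3\}$ is recursively enumerable, and it is disjoint from $\mathcal H$ by Theorem 6.1 iii). If only finitely many $u$ lay outside $\mathcal E\cup\mathcal H$, then the complement of $\mathcal H$ would be recursively enumerable, and $\mathcal H$ would be recursive. Together with part ii), this proves the first assertion. The second follows from part i), because $\kappa(\hat A_N)\le C^n\kappa(A_N)$ and hence $M(A_N,p_u)=O(N)$. ∎

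So the order $\kappa$ in (1.3) is optimal among computable bounds.

The corollary also limits the method of invariant sets. Let $B(A,x_0)$ be the infimum of $\sup_{x\in X}\|x\|$ over all semialgebraic sets $X$ that contain $x_0$ and are closed under the allowed steps of length at most $1$. Fix the number and degrees of the defining polynomials and the Boolean formula that combines them. The existence of such an $X$ with $\sup_{x\in X}\|x\|<\beta$ is then decidable by Tarski's theorem [14]. Hence $B$ is upper semicomputable. No choice of cut depths in the gauge of [2], and no other semialgebraic invariant set, convex or not, escapes Corollary 6.2.

## 7. Inhomogeneous Systems Started at the Origin

For the system $A^{\mathrm T}x>b$, Theorem 7.1 of [2] bounds all runs with steps in $[0,1]$ in terms of

$$\tilde A:=\begin{pmatrix}A&0\\-b^{\mathrm T}&1\end{pmatrix}.$$

For $x_0=0$, in fixed dimension and with the columns of $\tilde A$ bounded, that bound is $O(\kappa(\tilde A))$. This order cannot be improved by a computable bound either, even on instances of bounded radius.

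**Theorem 7.1.** *Let $L\in[0,1)$. Let $B(A,b)$ be an upper semicomputable bound on the norms of all strict runs from the origin with steps in $(L,1)$ on infeasible rational systems. Then for every $N$ there are infinitely many rational $b$ such that $A_N^{\mathrm T}x>b$ is infeasible and*

$$R_{[0,1]}(A_N,b,0)\le2C,\qquad B(A_N,b)\ge N/3-C.$$

*For these systems the columns of $\tilde A$ are bounded and $\kappa(\tilde A)$ is of exact order $N$, with constants depending only on $L$.*

*Proof.* Put $b:=-A_N^{\mathrm T}p_u$. Translation by $-p_u$ carries the homogeneous system and its runs from $p_u$ to the system $A_N^{\mathrm T}x>b$ and its runs from $0$. It changes norms by at most $C$. The argument of Corollary 6.2, with the threshold $N/3-C$, gives infinitely many suitable $u$. Distinct $u$ give distinct $b$, because

$$T\big((1,K),(0,1),\omega_0\big)\cdot p_u$$

is a nonconstant affine function of $2^{-u}$. Finally,

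$$\tilde A=\begin{pmatrix}\mathrm I&0\\p_u^{\mathrm T}&1\end{pmatrix}\begin{pmatrix}A_N&0\\0&1\end{pmatrix}.$$

The second factor has condition number $\max(1,\kappa(A_N))$. The first factor and its inverse have norm at most $1+C$, so they change the volume of any parallelepiped by a factor of at most $(1+C)^{n+1}$. Theorem 6.1 i) now gives the last assertion. ∎

## 8. Two Cases in Which the Radius Is Computable

The construction uses a continuum of step lengths and a set $A$ that is not symmetric. Neither feature can be dropped.

**Proposition 8.1.** *Let $A$, $b$ and $x_0$ be rational.*

*i) If $I\subset[0,1]$ is a finite set of rationals, then $R_I(A,b,x_0)^2$ is rational and can be computed exactly.*

*ii) If $A=-A$, then $R_{[0,1]}(A,x_0)$ can be computed to any precision. Indeed, for every integer $P\ge1$ and $I_P:=\{1/P,2/P,\dots,1\}$,*

$$0\le R_{[0,1]}(A,x_0)-R_{I_P}(A,x_0)\le M(A,0)/P.$$

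*Proof.* i) The reachable points have a common denominator, and they form a bounded set by [2, Theorem 7.1]. So there are finitely many, and a breadth-first search lists them and terminates.

ii) The first inequality is clear. Let $\Pi_a$ be the orthogonal projection onto $a^\perp$, and let $\mathcal O$ be the orbit of $x_0$ under the maps $x\mapsto\Pi_ax+a$, $a\in A$. These maps are affine, so they preserve $\operatorname{conv}\mathcal O$. As in [6, Lemma 9], if $a\cdot x\le0$ and $0\le\eta\le1$, then $x+\eta a$ lies between $x$ and $\Pi_ax+a$. All runs therefore stay in $\operatorname{conv}\mathcal O$, and

$$R_{[0,1]}(A,x_0)\le\sup_{y\in\mathcal O}\|y\|.$$

Now let $y_0=x_0$ and $y_{i+1}=\Pi_{a_i}y_i+a_i$. From any point $x$, allowed steps of length $1/P$ along $\pm a_i$ lead to $\Pi_{a_i}x-(\beta/P)a_i$ for some $\beta\in[0,1)$. A unit step along $a_i$ is then allowed. Hence some run with steps in $I_P$ visits points

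$$y_0'=x_0,\qquad y'_{i+1}=\Pi_{a_i}y_i'+(1-\beta_i/P)\,a_i,\qquad 0\le\beta_i<1.$$

The scaled errors $w_i:=P(y_i-y_i')$ satisfy $w_0=0$ and $w_{i+1}=\Pi_{a_i}w_i+\beta_ia_i$. Since $A=-A$, each projection can be carried out by allowed steps of length at most $1$. So the points $w_i$ occur in a run from the origin, and (1.2) gives $\|y_i-y_i'\|\le M(A,0)/P$. Taking the supremum over $\mathcal O$ proves the second inequality, and part i) gives computability. ∎

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

[2] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30:939–955, 2005.

[3] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[4] H.D. Block and S.A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.

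[5] V. Chatziafratis, T. Roughgarden, and J.R. Wang. On the computational power of online gradient descent. In *Conference on Learning Theory*, 2019.

[6] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

[7] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. In *Hybrid Systems: Computation and Control*, 2019. arXiv:1802.06575.

[8] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

[9] T.A. Henzinger, P.W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57:94–124, 1998.

[10] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

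[11] M.L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[12] M.L. Minsky and S.A. Papert. *Perceptrons.* MIT Press, 1969.

[13] T.S. Motzkin and I.J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:393–404, 1954.

[14] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
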